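\documentclass[a4paper]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{Exact outflow tracking in free flow via two speed limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a road in free flow, described by the Lighthill--Whitham--Richards model with Newell--Daganzo flux and divided into $k$ zones, each with its own time-dependent speed limit. We ask whether a prescribed outflow can be tracked exactly for all times while speeds and densities stay within a factor $e^{\pm\delta}$ of their reference values. With one zone this can fail for arbitrarily small fluctuations of the inflow. With $k\ge2$ zones of equal length, the largest logarithmic fluctuation of the data (flows, initial density and number of cars) that can always be handled is $\min\{k\delta^2,\delta\}$, up to absolute constants. A causal policy attains this order for merely measurable data, although the linearized system has unreachable frequencies. If the data also have uniformly bounded variation on unit intervals, the policy has total variation $O(T^2)$ up to time $T$. A sawtooth inflow shows that no number of zones improves this rate.
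\end{abstract}

\section{Introduction}\label{sec:intro}
This paper determines how many variable speed limits are needed to make a road in free flow deliver a prescribed outflow forever. Traffic is described by the Lighthill--Whitham--Richards (LWR) model \cite{LW,Ri} with the Newell--Daganzo flux \cite{Ne,Da}. Delle Monache, Piccoli and Rossi \cite{DPR} studied the $L^2$ tracking problem for this model with a single speed limit, on a finite horizon and under a bound on the total variation of the control. They observed that their \emph{instantaneous policy}, which divides the target by the density at the exit, has zero cost if the range of speeds is wide enough. It is natural to ask whether this range can be chosen independently of the horizon and, if not, whether a few more speed limit signs would help.

Speed limits on several road segments have been coordinated by numerical optimization, see \cite{HDH,GGK}, and by linear-quadratic methods, see \cite{BS}. Karafyllis and Papageorgiou \cite{KP} stabilize uniform equilibria with a speed limit that varies continuously in space, and they list the effect of spatial discretization as a question for further study. Demand tracking with the inflow as control is treated in \cite{CKW,GS}. Closest to our question is the work of Otto, M\"uller and Radons on delay systems \cite{OMR,MOR}. They showed that a periodic delay comes from transport at a variable speed only when an associated circle map is conjugate to a rotation, which fails inside Arnold tongues. This is the obstruction met by a single speed limit. We know of no earlier result on exact tracking over an infinite horizon with finitely many speed limits in series.

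We divide the road into $k$ zones of lengths $L_i$. The linearized system suggests that this is of little use. Perturbations $w_i$ of the unit speed change the outflow by $\sum_i(w_i(t)-w_i(t-L_i))$, and there are always high frequencies at which all these differences vanish or nearly vanish. The nonlinear system behaves differently. We measure the data by the sup norm $\eps$ of their logarithms, and the speeds and densities by the sup norm $\delta$ of theirs. We prove the following for the free flow dynamics.
\begin{itemize}
\item \emph{One zone.} For all $\eps,\delta>0$ there are data for which the tracking cost of every policy grows at least linearly in time.
\item \emph{Two or more zones.} For equal lengths, all data of size $\eps$ can be tracked exactly if $\eps\le c\min\{k\delta^2,\delta\}$, and some cannot if $\eps>40\min\{k\delta^2,\delta\}$. The policy needs no forecast. Two zones of arbitrary lengths handle $\eps\le c\min\{\delta^2,\delta\}$, with $c$ depending on the lengths, and no fixed layout handles $\eps$ proportional to $\delta$ as $\delta\to0$.
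\item \emph{Total variation.} For data with uniformly bounded variation on unit intervals, our policy has variation $O(T^2)$ on $[0,T]$. For a periodic sawtooth inflow and a constant target, every exact policy with speeds in a fixed range has variation at least of order $T^2$.
\end{itemize}
The main observation is that two zones can exchange density perturbations without any effect on the inflow or the outflow. These exchanges act as homeomorphisms of the line and do not commute. Their commutators allow us to cut a perturbation into weaker pieces, compress the pieces and store them side by side. This lowers the sup norm fast enough to offset the errors that the instantaneous policy accumulates.

Recovering missed directions through second order terms is a classical idea in control theory, see \cite{Co}. Fragmentation, and conjugation into disjoint intervals, come from the proofs that groups of homeomorphisms are perfect \cite{An,Ma71,AF}. We need a quantitative form of them, which we prove in full. The quantity behind the $T^2$ lower bound is the jump part of the homomorphism found by Mather \cite{Ma85}.

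Section \ref{sec:model} presents the model and the main theorems. Section \ref{sec:policies} constructs the policies. Section \ref{sec:tests} proves the negative results by means of three test inflows, and Section \ref{sec:concl} lists open questions. A factorization lemma is proved in the Appendix.

\section{Mathematical model}\label{sec:model}
We first describe the dynamics and then formulate the tracking problem.

\subsection{Traffic flow modeling}
We choose units in which the length of the road, the reference speed and the reference density all equal $1$. Points $0=x_0<\dots<x_k=1$ divide the road into zones of lengths $L_i=x_i-x_{i-1}$. Below the critical density $\rho_{\rm cr}$, the Newell--Daganzo flux in zone $i$ is $v_i(t)\rho$. The free flow dynamics is therefore
\begin{equation}\label{eq:model}
\left\{\begin{array}{ll}
\rho_t+v_i(t)\rho_x=0, & x_{i-1}<x<x_i,\\[2pt]
v_i(t)\rho(t,x_{i-1}^+)=q_{i-1}(t),\quad v_i(t)\rho(t,x_i^-)=q_i(t), & i=1,\dots,k,\\[2pt]
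q_0(t)=\In(t),\quad \rho(0,x)=\rho_0(x).
\end{array}\right.
\end{equation}
The outflow is $\Out=q_k$ and its target is denoted by $f^*$. We call $v=(v_1,\dots,v_k)$ a \textbf{policy}. For $k=1$ this is the system studied in \cite{DPR}.

\begin{hypothesis}
The functions $\rho_0,\In,f^*,v_1,\dots,v_k$ are measurable and lie between two positive constants.
\end{hypothesis}

Relations between measurable functions are understood almost everywhere, and $\TV$ is the essential variation. The solution of \eqref{eq:model} is $\rho=-N_x$, $q_i=\frac{d}{dt}N(t,x_i)$. Here the \emph{cumulative count} $N$ is the Lipschitz function that is constant along car trajectories ($\dot x=v_i(t)$ in zone $i$) and satisfies
\[
N(0,x)=-\int_0^x\rho_0,\qquad N(t,0)=\int_0^t\In .
\]
A car entering zone $i$ at time $t$ leaves it at the time $\sigma_i(t)$ defined by $\int_t^{\sigma_i(t)}v_i=L_i$. Thus $\sigma_i$ is the inverse of the Link Entering Time of \cite{DPR}. Differentiating this relation and $N(\sigma_i(t),x_i)=N(t,x_{i-1})$ gives
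\begin{equation}\label{eq:io}
\sigma_i'(t)=\frac{v_i(t)}{v_i(\sigma_i(t))},\qquad
\frac{q_i(\sigma_i(t))}{v_i(\sigma_i(t))}=\frac{q_{i-1}(t)}{v_i(t)}.
\end{equation}
The first identity telescopes under iteration. Hence $|\log v_i|\le\delta$ implies
\begin{equation}\label{eq:sigma}
e^{-\delta}L_i\le\sigma_i(t)-t\le e^{\delta}L_i,\qquad e^{-2\delta}\le(\sigma_i^n)'\le e^{2\delta}\quad\text{for every iterate }\sigma_i^n .
\end{equation}

\subsection{Exact tracking problem}
The cost considered in \cite{DPR} is $J_T(v)=\int_0^T(\Out-f^*)^2\,dt$. A policy \emph{tracks exactly} if $J_T(v)=0$ for all $T$. In that case the number of cars on the road is
\[
M(t)=\int_0^1\rho_0+\int_0^t(\In-f^*),
\]
which depends only on the data.

\begin{definition}
The data $(\rho_0,\In,f^*)$ have \textbf{size} at most $\eps$ if $\rho_0$, $\In$, $f^*$ and $M$ take values in $[e^{-\eps},e^{\eps}]$. A policy has \textbf{amplitude} at most $\delta$ if all the $v_i$ and the resulting density take values in $[e^{-\delta},e^\delta]$. A rule for choosing the policy is \textbf{causal} if $v|_{[0,t]}$ depends only on $\rho_0$ and on the restrictions of $\In$ and $f^*$ to $[0,t]$.
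\end{definition}

\begin{remark}
If $e^\delta\le\rho_{\rm cr}$, a policy of amplitude at most $\delta$ keeps the road in free flow. The solution of \eqref{eq:model} is then the LWR solution with the usual demand--supply coupling. All our statements are about \eqref{eq:model}. Policies that create congestion are not considered.
\end{remark}

\begin{problem}
Given $\delta>0$, find the \textbf{tolerance} $E(\delta)$, the supremum of the $\eps\ge0$ such that all data of size at most $\eps$ are tracked exactly by some policy of amplitude at most $\delta$.
\end{problem}

\begin{theorem}\label{th:equal}
If $k=1$, then $E(\delta)=0$ for every $\delta>0$. There is an absolute constant $c>0$ such that, for $k\ge2$ zones of equal length and every $\delta>0$,
\[
c\min\{k\delta^2,\delta\}\le E(\delta)\le40\min\{k\delta^2,\delta\}.
\]
All data of size at most $c\min\{k\delta^2,\delta\}$ are tracked exactly by a causal policy of amplitude at most $\delta$.
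\end{theorem}

\begin{theorem}\label{th:any}
For $k\ge2$ zones of arbitrary lengths there are $c,C>0$, depending on the lengths, such that
\[
c\min\{\delta^2,\delta\}\le E(\delta)\le C\min\{\delta^{1+1/k},\delta\}\qquad\text{for every }\delta>0 .
\]
The lower bound is again achieved by a causal policy. If the lengths are commensurable, then also $E(\delta)\le C\min\{\delta^2,\delta\}$.
\end{theorem}

The next theorem gives the order of the total variation that exact tracking requires in the worst case.

\begin{theorem}\label{th:tv}
\textup{(i)} Let $k\ge2$, and let the size of the data be at most the lower bound in Theorem \ref{th:equal} or \ref{th:any}. Assume also that
\begin{equation}\label{eq:bv}
\TV(\rho_0)+\sup_{t\ge0}\big[\TV(\In;(t,t+1))+\TV(f^*;(t,t+1))\big]<\infty .
\end{equation}
Then the causal policy satisfies $\sum_i\TV(v_i;(0,T))\le C(1+T^2)$, with $C$ independent of $T$.

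\textup{(ii)} Let $0<\eps\le1$, $\rho_0=1$, $\In(t)=e^{\eps(t-\lfloor t\rfloor)}$, and let $f^*$ be the mean of $\In$. These data have size at most $\eps$ and satisfy \eqref{eq:bv}. For any number of zones of any lengths and any $T\ge e^\delta$, every policy with $|\log v_i|\le\delta$ and $J_T(v)=0$ satisfies
\[
\sum_i\TV(v_i;(0,T))\ge\eps e^{-2\delta}\Big\lfloor\frac{T-e^\delta}{2}\Big\rfloor^2 .
\]
\end{theorem}

\begin{remark}
Following a car through the junctions shows that $|\log v_i|\le\delta$ implies $|\log\rho|\le\eps+(2k-1)\delta$. Thus, for fixed $k$, removing the density from the definition of amplitude changes only the constants in Theorems \ref{th:equal} and \ref{th:any}.
\end{remark}

Since $E(\delta)\to\infty$ as $\delta\to\infty$ when $k\ge2$, the theorems also cover large data. In particular, the obstruction of \cite{OMR,MOR} disappears for two transport delays in series.

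\begin{corollary}
Let $\sigma:[0,\infty)\to\R$ be increasing and bi-Lipschitz, with $\sigma(t)-t$ between two positive constants. For any two zones there are speeds $v_1,v_2$, lying between two positive constants, such that $\sigma=\sigma_2\circ\sigma_1$.
\end{corollary}
\begin{proof}
Take $\rho_0=\sigma(0)$, $\In=\sigma'$ and $f^*=1$. Then $M(t)=\sigma(t)-t$, so the data have finite size, and Theorem \ref{th:any} provides an exact policy. We have $N(t,0)=\sigma(t)-\sigma(0)$ and $N(t,1)=t-\sigma(0)$. Hence the car entering at time $t$ leaves at time $\sigma(t)$.
\end{proof}

\section{Control policies}\label{sec:policies}
Until Section \ref{sec:many} there are two zones, of lengths $\alpha$ and $\beta=1-\alpha$, and $C$ denotes constants that depend only on $\alpha$. We first construct a policy that flattens the density while the inflow and the outflow stay equal to $1$. We then combine it with the instantaneous policy.

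For an increasing bi-Lipschitz map $g$ we set
\[
D(g)=\|\log g'\|_\infty,\qquad V(g)=\TV(\log g')\in[0,\infty].
\]
Both quantities are subadditive under composition, and invariant under inversion and under conjugation by increasing affine maps. Products of maps denote compositions. Let $G_a$ be the group of increasing bi-Lipschitz maps of $\R$ with $F(x+a)=F(x)+a$. For $F\in G_a$ the variation $V(F)$ is taken on the circle $\R/a\Z$. We say that $g$ is \emph{supported} in an interval $I$ if it is the identity outside $I$. If $|I|<a$, then $[g]_a\in G_a$ is the map equal to $g$ on $I$ and to the identity outside $I+a\Z$. It has the same $D$ and $V$ as $g$.

\subsection{Policies with constant inflow and outflow}
Assume that $\int_0^1\rho_0=1$ and put $m=\int_0^\alpha\rho_0$. We encode the initial density by
\[
P(x)=-\int_0^{-x}\rho_0\quad(-\alpha\le x\le0),\qquad
Q(x)=\beta-\int_0^{\alpha-x}\rho_0\quad(-\beta\le x\le0).
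\]
The new control is an increasing bi-Lipschitz bijection $s:[-m,\infty)\to[-\alpha,\infty)$. It prescribes that the car with label $N=y$ crosses the junction at time $s(y)+\alpha$. We extend $P$ and $Q$ to the right by
\begin{equation}\label{eq:rec}
P(x+\alpha)=s(P(x))+\alpha,\qquad Q(x+\beta)=s^{-1}(Q(x))+\beta .
\end{equation}
Since $P(-\alpha)=-m$, $P(0)=0$, $Q(-\beta)=-\alpha$ and $Q(0)=\beta-m$, the extensions are continuous and increasing.

\begin{lemma}\label{lem:lag}
Suppose that $P$ and $Q$ are bi-Lipschitz, and set $X_1(t)=P^{-1}(t)$ and $X_2(t)=\beta+Q^{-1}(t-\alpha)$. With $\In=1$, the policy
\[
v_1=\dot X_1=1/P'(X_1),\qquad v_2=\dot X_2=1/Q'(X_2-\beta)
\]
gives $\Out=1$. The density is $P'(X_1(t)-x)$ in the first zone and $Q'(X_2(t)+\alpha-x)$ in the second.
\end{lemma}
\begin{proof}
Let $N=P(X_1(t)-x)$ for $x\le\alpha$ and $N=Q(X_2(t)+\alpha-x)-\beta$ for $x\ge\alpha$. By \eqref{eq:rec}, both expressions equal $s^{-1}(t-\alpha)$ at $x=\alpha$. The function $N$ is constant along trajectories, and it has the correct initial value because $X_1(0)=X_2(0)=0$. Finally $N(t,0)=t$ and $N(t,1)=t-1$.
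\end{proof}

Suppose that $P,Q$ are unbounded and that $s$ is the identity on $[y,\infty)$, where $y\ge1$. By \eqref{eq:rec}, there are $\bar P\in G_\alpha$ and $\bar Q\in G_\beta$ with $P=\bar P$ on $\{P\ge y\}$ and $Q=\bar Q$ on $\{Q\ge y\}$. We call $(\bar P,\bar Q)$ the \textbf{state} at \textbf{level} $y$. We will build $s$ from left to right, so the level plays the role of time. To \emph{insert} a map $g$ supported in $[y_1,y_2]\subset[y,\infty)$ means to replace $s$ by $g$ on that interval.

\begin{lemma}\label{lem:insert}
Let $y_2-y_1<\min\{\alpha,\beta\}$. Inserting $g$ changes neither $P$ on $\{P\le y_2\}$ nor $Q$ on $\{Q\le y_2\}$. The new state at level $y_2$ is $([g]_\alpha\bar P,\ [g]_\beta^{-1}\bar Q)$.
\end{lemma}
\begin{proof}
The recursion for $P$ first uses the new values of $s$ when $P$ reaches $y_1+\alpha>y_2$. Consider the period on which $y_2\le\bar P\le y_2+\alpha$. There the new $P$ equals $\bar P$ if $\bar P\le y_1+\alpha$, and $g(\bar P-\alpha)+\alpha$ otherwise. In both cases it equals $[g]_\alpha\bar P$. This identity persists to the right, because $s$ is the identity above $y_2$. The same argument applies to $Q$, with $g^{-1}$ in place of $g$.
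\end{proof}

An insertion affects both zones. A commutator can be applied to the second zone alone.

\begin{lemma}\label{lem:comm}
There is $\ell\in(0,\min\{\alpha,\beta\})$, depending only on $\alpha$, with the following property. Let $f$ and $g$ be supported in the same interval $I$ of length $\ell$. Then at most eight insertions, which raise the level by at most $C$, change any state $(\bar P,\bar Q)$ into
\[
(\bar P,\ [gfg^{-1}f^{-1}]_\beta\,\bar Q).
\]
In the intermediate states, $\bar P$ and $\bar Q$ are multiplied by at most eight periodized translates of $f^{\pm1}$ and $g^{\pm1}$.
\end{lemma}
\begin{proof}
Translating by a multiple of $\beta$, we may assume that $I\subset[y,y+2]$, where $y$ is the current level.

\textbf{Case 1:} $\alpha/\beta$ is rational. Let $\Lambda>0$ be a common multiple of $\alpha$ and $\beta$. Insert $f$ on $I$, the translate of $g$ on $I+\Lambda$, and the translate of $(gf)^{-1}$ on $I+2\Lambda$. By Lemma \ref{lem:insert}, $\bar P$ is multiplied by $[(gf)^{-1}gf]_\alpha=\id$, and $\bar Q$ by $[(gf)g^{-1}f^{-1}]_\beta$.

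\textbf{Case 2:} $\alpha/\beta$ is irrational. Take $\ell$ so small that the intervals $I+j\beta$, $0\le j\le3$, are disjoint modulo $\alpha$, and the intervals $I+i\alpha$, $0\le i\le2$, are disjoint modulo $\beta$. The intervals $I+i\alpha+j\beta$ are then disjoint. On them we insert, from left to right, the translates of the following maps.
\[
\begin{array}{c|cccc}
 & j=0&j=1&j=2&j=3\\\hline
i=0& f&g&f^{-1}&g^{-1}\\
i=1& f^{-1}&&f&\\
i=2& &g^{-1}&&g
\end{array}
\]
In $G_\alpha$, factors from different columns commute and the two factors of each column cancel. In $G_\beta$, factors from different rows commute and the two factors in each of the last two rows cancel. The first row contributes $[gfg^{-1}f^{-1}]_\beta$.
\end{proof}

Repeated commutators move a perturbation and change its width without changing its strength.

\begin{lemma}\label{lem:slide}
Let $\eta>0$, let $g$ be supported in an interval $I$ of length $\ell/2$, and let $S\subset[0,\beta]$ be an interval of length $\ell'\le\ell/4$. Let $A$ be the increasing affine map with $A(I)=S$. The state $(\bar P,[g]_\beta\bar Q)$ can be changed into $(\bar P,[AgA^{-1}]_\beta\bar Q)$ by
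\[
n=\lceil 8(1+1/\eta)/\ell'\rceil
\]
applications of Lemma \ref{lem:comm}. In every intermediate state, $\bar P$ and $\bar Q$ are multiplied by maps with $D\le C(D(g)+\eta)$ and $V\le C(V(g)+\eta)$.
\end{lemma}
\begin{proof}
Translating by a multiple of $\beta$, we may assume that $I\subset[0,2]$. Let $I_0=I,I_1,\dots,I_n=S$ be obtained by linear interpolation of the endpoints. Each endpoint moves by at most $2/n$ in one step. Let $\psi_r$ be supported in the interval of length $\ell$ concentric with $I_r$, map $I_r$ affinely onto $I_{r+1}$, and be affine on the two remaining pieces. The three pieces have length at least $\ell'$. So the slopes of $\psi_r$ differ from $1$ by at most $4/(n\ell')\le\frac12\min\{1,\eta\}$, which gives $D(\psi_r)\le\eta$ and $V(\psi_r)\le6\eta$.

Put $g_0=g$ and $g_{r+1}=\psi_rg_r\psi_r^{-1}$. Then $g_r$ is the affine conjugate of $g$ supported in $I_r$. In particular $D(g_r)=D(g)$, $V(g_r)=V(g)$ and $g_n=AgA^{-1}$. Applying the commutator $\psi_rg_r\psi_r^{-1}g_r^{-1}$ changes $[g_r]_\beta\bar Q$ into $[g_{r+1}]_\beta\bar Q$. The bounds follow from Lemma \ref{lem:comm}.
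\end{proof}

\subsection{Flattening policy}

\begin{proposition}\label{prop:flat}
There is $C_0=C_0(\alpha)$ with the following property. Let $\eta>0$ and $\Theta=\lceil C_0(1+1/\eta)\rceil$. Assume that $\int_0^1\rho_0=1$, $|\log\rho_0|\le\eta$ and $\In=1$. Then there is a policy $\hat v$ on $[0,\Theta]$, with density $\hat\rho$, such that:
\begin{itemize}
\item[\textup{(a)}] $\Out=1$ and the amplitude is at most $C_0\eta$;
\item[\textup{(b)}] $|\log\hat\rho(\Theta,\cdot)|\le\eta/4$;
\item[\textup{(c)}] if $W=\TV(\log\rho_0)$ is finite, then $\TV(\log\hat\rho(\Theta,\cdot))\le W+C_0\eta$ and $\TV(\log\hat v_i)\le C_\eta(1+W)$, where $C_\eta$ depends only on $\alpha$ and $\eta$.
\end{itemize}
\end{proposition}
\begin{proof}
We construct $s$ and then apply Lemma \ref{lem:lag}.

\textbf{Step 1: reaching a state.} Put $b=0$ if $m\le\alpha$, and $b=\beta-m$ otherwise. Let $s$ map $[-m,b]$ affinely onto $[-\alpha,b]$ and be the identity above $b$. The slope is $\alpha/m$ or $(1-m)/\beta$, respectively. Since $m/\alpha$ and $(1-m)/\beta$ are averages of $\rho_0$, we have $D(s),V(s)\le\eta$.

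If $m\le\alpha$, then $P(0)=b$ and $s^{-1}\ge\id$, so $Q$ reaches $b$ within $\lceil\alpha/\beta\rceil$ steps of \eqref{eq:rec}. If $m>\alpha$, then $Q(0)=b$ and $s\ge\id$, so $P$ reaches $b$ within $\lceil\beta/\alpha\rceil$ steps. Each step carries $P$ or $Q$ from one open window, of length $\alpha$ or $\beta$, to the next, and increases $D$ and $V$ on the window by at most $\eta$. Closing a window into a circle adds one jump of size at most $C\eta$. So the state $(P_0,Q_0)$ at level $1$ satisfies
\[
D(P_0)+D(Q_0)\le C\eta,\qquad V(P_0)+V(Q_0)\le W+C\eta .
\]

\textbf{Step 2: clearing the second zone.} Lemma \ref{lem:frag} of the Appendix, with $d=\ell/2$ and $\nu=1$, gives $Q_0=[h_1]_\beta\cdots[h_r]_\beta U$, where $U$ is a translation and $r\le C$. Insert translates of $h_1,\dots,h_r$ by multiples of $\beta$, in this order. This raises the level by at most $C$. By Lemma \ref{lem:insert} the state becomes $(P_1,U)$, with
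\[
D(P_1)\le C\eta,\qquad V(P_1)\le V(P_0)+\sum_jV(h_j)\le W+C\eta .
\]

\textbf{Step 3: storing weak pieces side by side.} Apply Lemma \ref{lem:frag} to $P_1$ with $d=\ell/2$ and with $\nu$ large, depending only on $\alpha$. We obtain $P_1=[g_1]_\alpha\cdots[g_n]_\alpha U_1$, where $U_1$ is a translation and
\[
D(g_j)\le\eta/4,\qquad\sum_jV(g_j)\le W+C\eta .
\]
After adding identity factors, $n$ depends only on $\alpha$. Fix disjoint closed intervals $S_1,\dots,S_n\subset(0,\beta)$ of a common length $\ell'\le\ell/4$, which also depends only on $\alpha$.

For $j=1,\dots,n$ we do two things. First we insert a translate of $g_j^{-1}$ by a multiple of $\alpha$. This removes the leftmost factor $[g_j]_\alpha$ from the first component of the state, and multiplies the second component on the left by a periodized translate of $g_j$. Then we move this new factor to $S_j$ by Lemma \ref{lem:slide}. At the end the state is $(U_1,Q_1)$, where
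\[
Q_1=[A_ng_nA_n^{-1}]_\beta\cdots[A_1g_1A_1^{-1}]_\beta\,U,
\]
the $A_j$ are affine, and $A_jg_jA_j^{-1}$ is supported in $S_j$. Since the supports are disjoint,
\begin{equation}\label{eq:final}
D(Q_1)=\max_jD(g_j)\le\eta/4,\qquad V(Q_1)\le W+C\eta .
\end{equation}

\textbf{Step 4: estimates.} The number of insertions and the final level $y^*$ are at most $C(1+1/\eta)$. All the states that occur have $D\le C\eta$ and $V\le C(W+\eta)$. By Lemma \ref{lem:insert}, the final maps $P$ and $Q$ consist of the windows of Step 1 followed by pieces of these states. Hence $D(P),D(Q)\le C\eta$, and Lemma \ref{lem:lag} gives (a).

Choose $C_0$ so large that $\Theta\ge y^*+1$. At time $\Theta$ we have $N\ge\Theta-1\ge y^*$ on the whole road, so the density is read from the final state. It equals $1$ in the first zone and is given by one period of $Q_1'$ in the second. Thus \eqref{eq:final} gives (b) and the first part of (c). On $[0,\Theta]$ the speeds are read from a number of windows and states that is bounded in terms of $\alpha$ and $\eta$. This gives the second part of (c).
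\end{proof}

\subsection{Tracking policy}
Seen from its two ends, a road under the flattening policy is a pure delay of one unit of time. We run this policy on a variable clock. The rate of the clock is the instantaneous policy of \cite{DPR}, without projection, for a fictitious road with one zone and uniform initial density.

\begin{definition}\label{def:track}
Fix $\eta>0$ and let $\Theta$ be as in Proposition \ref{prop:flat}. The \textbf{tracking policy} proceeds in cycles, starting from $t_0=0$. At time $t_n$ let $\mu=\int_0^1\rho(t_n,x)\,dx$, and let $\hat v$ be the flattening policy for the density $\rho(t_n,\cdot)/\mu$. Define a clock $\theta$ and a function $R$ on $[-1,\Theta]$ by $\theta(t_n)=0$, $R=\mu$ on $[-1,0]$, and
\begin{equation}\label{eq:clock}
\dot\theta(t)\,R(\theta(t)-1)=f^*(t),\qquad\dot\theta(t)\,R(\theta(t))=\In(t).
\end{equation}
Apply the speeds
\[
v_i(t)=\dot\theta(t)\,\hat v_i(\theta(t)),\qquad i=1,2,
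\]
until the time $t_{n+1}$ at which $\theta=\Theta$.
\end{definition}

System \eqref{eq:clock} is solved one unit of the clock at a time. If $R$ is known on $[j-1,j]$, integrating the first equation determines a bi-Lipschitz $\theta$ running from $j$ to $j+1$. The second equation then determines $R$ on $[j,j+1]$. In particular the policy is causal.

\begin{proposition}\label{prop:track}
Put $\phi=\log(\In/f^*)$ and assume that
\begin{equation}\label{eq:hyp}
|\log\rho_0|\le\frac\eta2,\qquad|\log f^*|\le\eta,\qquad|\log M|\le\eta,\qquad|\phi|\le\frac{\eta}{4\Theta}.
\end{equation}
Then the tracking policy is defined for all $t\ge0$, tracks exactly, and has amplitude at most $(C_0+3)\eta$. If \eqref{eq:bv} holds, its total variation on $(0,T)$ is $O(1+T^2)$.
\end{proposition}
\begin{proof}
We show by induction that tracking is exact up to time $t_n$, so that $\mu=M(t_n)$, and that
\begin{equation}\label{eq:ind}
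|\log(\rho(t_n,\cdot)/M(t_n))|\le\eta .
\end{equation}
For $n=0$ this follows from $|\log\rho_0|\le\eta/2$. Assume it for $n$. Then the flattening policy is available. Let $\hat N$ be its cumulative count and let $\mathcal R$ be a primitive of $R$.

The function $\mathcal R(\hat N(\theta(t),x))$ is constant along the trajectories of $v$, and its space derivative at time $t_n$ is $-\rho(t_n,\cdot)$. Recall that $\hat N(\theta,0)=\theta$ and $\hat N(\theta,1)=\theta-1$. By \eqref{eq:clock}, the time derivative of this function is $\In$ at $x=0$ and $f^*$ at $x=1$. Up to a constant it is therefore the cumulative count for $v$. Thus $\Out=f^*$ during the cycle, and
\begin{equation}\label{eq:prod}
\rho(t,x)=R(\hat N(\theta(t),x))\,\hat\rho(\theta(t),x).
\end{equation}
Dividing the two equations in \eqref{eq:clock} gives
\begin{equation}\label{eq:R}
\log R(\theta(t))=\log R(\theta(t)-1)+\phi(t),
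\end{equation}
so $|\log(R/\mu)|\le\Theta\|\phi\|_\infty\le\eta/4$. By \eqref{eq:prod} and Proposition \ref{prop:flat}(b), $|\log(\rho(t_{n+1},\cdot)/\mu)|\le\eta/2$. The same bound holds for the mean $M(t_{n+1})/\mu$, which proves \eqref{eq:ind} for $n+1$.

Moreover $|\log R|\le5\eta/4$ and $|\log\dot\theta|\le9\eta/4$. With Proposition \ref{prop:flat}(a) this bounds the amplitude. It also shows that each cycle lasts between $e^{-3\eta}\Theta$ and $e^{3\eta}\Theta$, so $t_n\to\infty$.

Now assume \eqref{eq:bv}, and put $W_n=\TV(\log\rho(t_n,\cdot))$. By \eqref{eq:R}, the variation of $\log R$ on each interval $(j-1,j)$ is at most $\TV(\phi;(t_n,t_{n+1}))$, which is bounded by a constant $B$ independent of $n$. The map $\hat N(\Theta,\cdot)$ is monotone from $(0,1)$ onto $(\Theta-1,\Theta)$. So \eqref{eq:prod} and Proposition \ref{prop:flat}(c) give $W_{n+1}\le W_n+C_0\eta+B$, and hence $W_n=O(1+n)$. Since
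\[
\log v_i=\log\hat v_i(\theta)+\log f^*-\log R(\theta-1),
\]
the variation of $v_i$ over cycle $n$, including the jump at its end, is $O(1+n)$. Summing over the $O(1+T)$ cycles that meet $(0,T)$ completes the proof.
\end{proof}

\subsection{Policy for several zones}\label{sec:many}

\begin{proof}[Proof of the lower bounds in Theorems \ref{th:equal} and \ref{th:any}, and of Theorem \ref{th:tv}\textup{(i)}]
Take $\eta=\delta/(C_0+3)$. Then $\eta/(4\Theta)\ge c_1\min\{\delta^2,\delta\}$, with $c_1>0$ depending only on $C_0$. For Theorem \ref{th:any}, give the zones $2,\dots,k$ a common speed. Data of size at most $\eps$ satisfy $|\phi|\le2\eps$, so Proposition \ref{prop:track} applies when $\eps\le c\min\{\delta^2,\delta\}$.

For Theorem \ref{th:equal}, group the zones into consecutive blocks of two, with one block of three if $k$ is odd. In the block of three, the last two zones share a speed. Block $j$ has length $\lambda_j\le3/k$. After dividing $x$ and $t$ by $\lambda_j$, it is a road with two zones and $\alpha\in\{1/2,1/3\}$. Hence $C_0$ can be taken to be an absolute constant.

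Let $\kappa_j$ be the fraction of the initial cars that lie in block $j$, so that $|\log(\kappa_j/\lambda_j)|\le2\eps$. We assign to block $j$ the target
\[
p_j=\In+(\kappa_1+\dots+\kappa_j)(f^*-\In),
\]
a convex combination of $\In$ and $f^*$. Thus $p_0=\In$ and the last target is $f^*$. With inflow $p_{j-1}$ and outflow $p_j$, the block contains $\kappa_jM(t)$ cars. After rescaling this number is $\kappa_jM/\lambda_j\in[e^{-3\eps},e^{3\eps}]$. Moreover
\[
|\log(p_{j-1}/p_j)|\le\min\Big\{2\eps,\ \frac3k\,e^{2\eps}(e^{2\eps}-1)\Big\}.
\]
Let $\eps\le c\min\{k\delta^2,\delta\}$, with $c$ a small absolute constant. Then $3\eps\le\eta$. The right-hand side above is at most $c_1\min\{\delta^2,\delta\}$, by its first term if $\delta\ge1$ and by its second term if $\delta\le1$. So \eqref{eq:hyp} holds in every block, and we apply Proposition \ref{prop:track} to each. Condition \eqref{eq:bv} is inherited by the $p_j$.
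\end{proof}

\section{Test inflows}\label{sec:tests}
We now prove the negative results. They hold for all policies, causal or not.

We will use the following observation twice. If $\In$ has period at most $1$ and $|\log\In|\le\eps\le1$, if $f^*$ is its mean, and if $\rho_0=1$, then the data have size at most $\eps$. Indeed, $|M-1|$ is at most half the integral of $|\In-f^*|$ over a period, and the mean of $|\In-f^*|$ is at most half the oscillation of $\In$. Hence $|M-1|\le\frac12\sinh\eps\le1-e^{-\eps}$.

\subsection{Test I: Inflow with changing period}
With one zone, the iterates of the exit map must obey \eqref{eq:sigma}. A policy could accept an error at first in order to reach a convenient travel time. The following inflow resonates with every possible travel time.

\begin{proposition}\label{prop:one}
Let $k=1$ and $\eps,\delta>0$. There is a periodic Lipschitz inflow such that the data $(1,\In,1)$ have size at most $\eps$ and every policy with $|\log v_1|\le\delta$ satisfies $\liminf_{T\to\infty}J_T(v)/T>0$. In particular $E(\delta)=0$.
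\end{proposition}
\begin{proof}
Put $a=e^{-\delta}(1-e^{-\eps})$ and $F(t)=t+\frac a{2\pi}\sin2\pi t$. Then $0<F'<2$, and the fixed point $1/2$ attracts $(0,1)$ monotonically. Choose $n$ such that $F^n(3/4)-F^n(1/4)<e^{-2\delta}/4$, and put $\gamma=2^{-n-5}e^{-3\delta}$. Let $p_1,\dots,p_r$ be a $\gamma$-dense subset of $[e^{-\delta},e^\delta]$.

The inflow consists of $r$ consecutive stretches, where stretch $j$ is made of $n+1$ periods of $1+a\cos(2\pi t/p_j)$. Let $S$ be their total length, and repeat the pattern with period $S$. Both $|\In-1|$ and $|M-1|$ are at most $ae^\delta$, so the size is at most $\eps$.

We claim that $\int|\Out-1|>\gamma$ on every window $[hS,(h+1)S+e^\delta]$, $h=0,1,\dots$ The argument does not use the initial density, so we may take $h=0$. Suppose the claim fails, and write $\sigma=\sigma_1$. Since $\int_{\sigma(0)}^{\sigma(t)}\Out=\int_0^t\In$, we have
\[
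\Big|\sigma(t)-\sigma(0)-\int_0^t\In\Big|\le\gamma\qquad(0\le t\le S).
\]
By \eqref{eq:sigma} we can choose $p=p_j$ with $|p-\sigma(0)|\le\gamma$. Move the origin of time to the beginning of stretch $j$. The inflow has mean $1$ on each stretch, so we obtain
\[
|\sigma(t)-G(t)|\le2\gamma\quad\text{on }[0,(n+1)p],\qquad\text{where }G(t)=p+pF(t/p).
\]
For $t\in\{p/4,3p/4\}$ we have $G^i(t)=ip+pF^i(t/p)\in[ip+p/4,ip+3p/4]$. By induction on $i\le n$, the point $\sigma^i(t)$ stays in the stretch and
\[
|\sigma^i(t)-G^i(t)|\le2\gamma(2^i-1)\le pe^{-2\delta}/16 .
\]
Hence $\sigma^n(3p/4)-\sigma^n(p/4)<\frac38pe^{-2\delta}$, which contradicts \eqref{eq:sigma}.

By the Cauchy--Schwarz inequality, each window costs at least $\gamma^2/(S+e^\delta)$. The windows have bounded overlap, and the conclusion follows.
\end{proof}

\subsection{Test II: Resonant inflow}

\begin{proposition}\label{prop:res}
Let $\eps,\delta\le1$ and $\omega\ge2\pi$. Let $\rho_0=1$, $\In=e^{\eps\cos\omega t}$, and let $f^*$ be the mean of $\In$. If a policy of amplitude at most $\delta$ tracks exactly, then
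\begin{equation}\label{eq:res}
\frac\eps2\le\delta\sum_{i=1}^k\dist(\omega L_i,2\pi\Z)+(7k+2\omega)\delta^2 .
\end{equation}
\end{proposition}
\begin{proof}
Let $a_i=\log(q_{i-1}/v_i)$ be the logarithm of the density entering zone $i$, so that $|a_i|\le\delta$. By \eqref{eq:io}, $\log q_i-\log q_{i-1}=a_i\circ\sigma_i^{-1}-a_i$ for $t\ge\sigma_i(0)$. We sum over $i$, multiply by $\chi(t)=\cos\omega t$, integrate and change variables. As $T\to\infty$, this gives
\[
\int_0^T\chi\log\frac{f^*}{\In}\,dt=\sum_i\int_0^Ta_i(t)\big[\chi(\sigma_i(t))\sigma_i'(t)-\chi(t)\big]\,dt+O(1).
\]
The left-hand side is $-\eps T/2+O(1)$. By \eqref{eq:sigma}, $|\sigma_i'-1|\le7\delta$ and $|\sigma_i(t)-t-L_i|\le2\delta L_i$. So the bracket is at most $7\delta+2\delta\omega L_i+\dist(\omega L_i,2\pi\Z)$ in absolute value. Divide by $T$ and let $T\to\infty$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{th:equal} and \ref{th:any}]
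The constant data $\rho_0=e^{-\eps}$, $\In=f^*=e^\eps$ force $v_k=e^{2\eps}$ for small times. Hence $E(\delta)\le\delta/2$, which settles the case $\delta\ge1$.

Let $\delta\le1$ and $\eps<E(\delta)$. Then \eqref{eq:res} holds for every $\omega\ge2\pi$. For equal zones, $\omega=2\pi k$ gives $\eps\le(14+8\pi)k\delta^2\le40k\delta^2$. For commensurable lengths, take $\omega$ with all $\omega L_i\in2\pi\Z$. In general, put $\nu=\lceil\delta^{-1/k}\rceil$. Dirichlet's theorem provides an integer $1\le n\le\nu^{k-1}$ with $\dist(nL_i/L_k,\Z)\le1/\nu$ for all $i<k$. With $\omega=2\pi n/L_k$ we obtain $\eps\le C(\delta/\nu+\nu^{k-1}\delta^2)\le C'\delta^{1+1/k}$, where $C$ and $C'$ depend on the lengths.
\end{proof}

\subsection{Test III: Sawtooth inflow}
A sawtooth rises gradually and drops suddenly. We show that, under exact tracking, each drop increases the net sum of the sudden speed changes met by every later driver.

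\begin{proof}[Proof of Theorem \ref{th:tv}\textup{(ii)}]
We may assume that each $w_i=\log v_i$ has bounded variation on $(0,T)$ and is right continuous. Let $\Sigma_0=\id$ and $\Sigma_i=\sigma_i\circ\Sigma_{i-1}$. Then $t\le\Sigma_i(t)\le t+e^\delta$. By \eqref{eq:io}, for $0<t<T-e^\delta$,
\[
\log f^*-\eps(t-\lfloor t\rfloor)=\sum_i\big[w_i(\Sigma_i(t))-w_i(\Sigma_{i-1}(t))\big].
\]
This holds at every such $t$, since both sides are right continuous.

Let $u_i(t)$ be the signed sum of the jumps of $w_i$ in $(0,t]$. Up to additive constants, taking the jump part is linear and commutes with increasing homeomorphic changes of variable. Therefore
\[
H(t):=\sum_i\big[u_i(\Sigma_i(t))-u_i(\Sigma_{i-1}(t))\big]=H_0+\eps\lfloor t\rfloor
\]
for a constant $H_0$. Put $n=\lfloor(T-e^\delta)/2\rfloor$. For $0<t<n$ we have $|H(t)|+|H(t+n)|\ge\eps n$, so $\int_0^{2n}|H|\ge\eps n^2$.

On the other hand, a jump of $w_i$ at time $t'$ contributes to $H(t)$ only if $t'-e^\delta\le t<t'$. Hence
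\[
\eps n^2\le\int_0^{2n}|H|\le e^\delta\sum_i\TV(w_i;(0,T))\le e^{2\delta}\sum_i\TV(v_i;(0,T)).\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:concl}
In free flow, two is the smallest number of speed limits that allows exact tracking of all small data for all times. For a fixed number $k\ge2$ of equal zones, the amplitude required in the worst case is proportional to the square root of the size of the data, as this size tends to zero. The total variation required in the worst case grows quadratically with the horizon. We have not optimized the constants, and the policy assumes exact knowledge of the density at the start of each cycle.

For incommensurable lengths, Theorem \ref{th:any} leaves the exponent of $E(\delta)$ between $1+1/k$ and $2$. We do not know whether a careful placement of the signs gives an exponent below $2$. We also do not know whether the obstructions of Section \ref{sec:tests} persist when a policy may create congestion.

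\section*{Appendix}
The coefficient of $V(F)$ in the following lemma is exactly $1$. This is why the variation in Proposition \ref{prop:track} grows polynomially.

\begin{lemma}\label{lem:frag}
Let $0<d<a$. There is $C=C(a,d)$ such that, for every integer $\nu\ge1$, every $F\in G_a$ can be written as $F=[g_1]_a\cdots[g_n]_aU$, where $U$ is a translation, each $g_j$ is supported in an interval of length $d$, and
\[
n\le C\nu,\qquad D(g_j)\le\frac{C}{\nu}D(F),\qquad\sum_jV(g_j)\le V(F)+CD(F).
\]
\end{lemma}
\begin{proof}
Write $D=D(F)$. Composing on the right with a translation, we may assume that $F(0)=0$. Fix a grid $h\Z$ with $h=a/p\le d/2$ and $p$ an integer. For $K\in G_a$, let $\Pi K\in G_a$ be its piecewise affine interpolation on the grid. Then $D(\Pi K)\le D(K)$. The map $(\Pi K)^{-1}K$ fixes the grid, and on each cell the logarithm of its derivative differs from $\log K'$ by a constant. Hence
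\begin{equation}\label{eq:cells}
K=(\Pi K)[e_1]_a\cdots[e_p]_a,\qquad D(e_i)\le2D(K),\qquad\sum_iV(e_i)\le V(K)+4pD(K),
\end{equation}
where each $e_i$ is supported in one cell.

Suppose first that $\nu=1$. We apply \eqref{eq:cells} to $F$. It remains to write $F_1=\Pi F$ as a product of at most $C$ periodized maps with short support, each having $D(\cdot)$ and $V(\cdot)$ at most $CD$. On $[0,a]$ we have
\[
x-F_1(x)=\int_0^x(1-F_1'),\qquad F_1(x)-x=\int_x^a(1-F_1'),
\]
so $|F_1-\id|\le a(1-e^{-D})\le a\min\{1,D\}$. For $0\le\lambda\le1$ put $F_\lambda=(1-\lambda)\,\id+\lambda F_1$. These maps satisfy $D(F_\lambda)\le D$ and $V(F_\lambda)\le2pD$. Thus $F_1$ is the product of the $4p$ maps $H=F_{r/(4p)}F_{(r-1)/(4p)}^{-1}$, each of which satisfies
\[
D(H)\le2D,\qquad V(H)\le4pD,\qquad|H-\id|\le\tfrac h4\min\{1,D\}.
\]
We apply \eqref{eq:cells} to each $H$, and are left with $\Pi H$.

For $0\le i\le p$, let $K_i\in G_a$ be affine on the cells, agree with $H$ at the nodes $h,\dots,ih$, and fix the other nodes modulo $a$. Its slopes differ from $1$ by at most $\frac12\min\{1,D\}$, so $D(K_i)\le D$ and $V(K_i)\le2pD$. We have $K_0=\id$ and
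\[
\Pi H=K_p=(K_0^{-1}K_1)\cdots(K_{p-1}^{-1}K_p).
\]
The $i$-th factor is supported, modulo $a$, in the two cells adjacent to $ih$. This proves the lemma for $\nu=1$.

For general $\nu$ we split each factor $g$ found above. Let $I$ be its supporting interval. For $0\le\lambda\le1$, let $z(\lambda)$ be the mean of $(g')^\lambda$ on $I$. Let $g_\lambda$ be the map supported in $I$ with derivative $(g')^\lambda/z(\lambda)$ there. Then $g_0=\id$, $g_1=g$ and $|(\log z)'|\le D(g)$. The map $g$ is the product of the $\nu$ maps $g_{j/\nu}\,g_{(j-1)/\nu}^{-1}$. On $I$, the logarithm of the derivative of such a map is
\[
\frac1\nu(\log g')\circ g_{(j-1)/\nu}^{-1}-\log\frac{z(j/\nu)}{z((j-1)/\nu)} .
\]
Its sup norm is at most $2D(g)/\nu$. Its variation, including the jumps at the ends of $I$, is at most $(V(g)+4D(g))/\nu$. Summing over all factors gives the result.
\end{proof}

\begin{thebibliography}{99}
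\bibitem{AF} K.~Abe and K.~Fukui. On the structure of the group of Lipschitz homeomorphisms and its subgroups. \emph{J. Math. Soc. Japan}, 53:501--511, 2001.
\bibitem{An} R.~D. Anderson. The algebraic simplicity of certain groups of homeomorphisms. \emph{Amer. J. Math.}, 80:955--963, 1958.
\bibitem{BS} B.~Block and S.~Stockar. Optimal finite-horizon LQR control for traffic flow via variable speed limits. arXiv:2606.03632, 2026.
\bibitem{Co} J.-M. Coron. \emph{Control and Nonlinearity}. American Mathematical Society, 2007.
\bibitem{CKW} J.-M. Coron, M.~Kawski, and Z.~Wang. Analysis of a conservation law modeling a highly re-entrant manufacturing system. \emph{Discrete Contin. Dyn. Syst. Ser. B}, 14:1337--1359, 2010.
\bibitem{Da} C.~F. Daganzo. The cell transmission model: a dynamic representation of highway traffic consistent with the hydrodynamic theory. \emph{Transp. Res. B}, 28:269--287, 1994.
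\bibitem{DPR} M.~L. Delle Monache, B.~Piccoli, and F.~Rossi. Traffic regulation via controlled speed limit. \emph{SIAM J. Control Optim.}, 55:2936--2958, 2017. arXiv:1603.04785.
\bibitem{GGK} P.~Goatin, S.~G\"ottlich, and O.~Kolb. Speed limit and ramp meter control for traffic flow networks. \emph{Eng. Optim.}, 48:1121--1144, 2016.
\bibitem{GS} S.~G\"ottlich and T.~Schillinger. Optimal inflow control for transport equations with uncertain velocities and demand. arXiv:2609.01291, 2026.
\bibitem{HDH} A.~Hegyi, B.~De Schutter, and J.~Hellendoorn. Optimal coordination of variable speed limits to suppress shock waves. \emph{IEEE Trans. Intell. Transp. Syst.}, 6:102--112, 2005.
\bibitem{KP} I.~Karafyllis and M.~Papageorgiou. Feedback control of scalar conservation laws with application to density control in freeways by means of variable speed limits. \emph{Automatica}, 105:228--236, 2019. arXiv:1802.08583.
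\bibitem{LW} M.~J. Lighthill and G.~B. Whitham. On kinematic waves II. A theory of traffic flow on long crowded roads. \emph{Proc. Roy. Soc. London A}, 229:317--345, 1955.
\bibitem{Ma71} J.~N. Mather. The vanishing of the homology of certain groups of homeomorphisms. \emph{Topology}, 10:297--298, 1971.
\bibitem{Ma85} J.~N. Mather. Commutators of diffeomorphisms, III: a group which is not perfect. \emph{Comment. Math. Helv.}, 60:122--124, 1985.
\bibitem{MOR} D.~M\"uller, A.~Otto, and G.~Radons. From dynamical systems with time-varying delay to circle maps and Koopmanism. arXiv:1701.05136, 2017.
\bibitem{Ne} G.~F. Newell. A simplified theory of kinematic waves in highway traffic, part I. \emph{Transp. Res. B}, 27:281--287, 1993.
\bibitem{OMR} A.~Otto, D.~M\"uller, and G.~Radons. Universal dichotomy for dynamical systems with variable delay. \emph{Phys. Rev. Lett.}, 118:044104, 2017.
\bibitem{Ri} P.~I. Richards. Shock waves on the highway. \emph{Oper. Res.}, 4:42--51, 1956.
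\end{thebibliography}
\end{document}
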